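# Nonparametric Estimation of Conditional Copulas with Monotone Margins: Oracle Rates up to Three Covariates and the Minimax Exponent Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of a conditional copula usually begin by removing the effect of the covariates from the margins, and the theory for this step requires margins that are smooth in the covariates. We replace smoothness by order. Each response is assumed to be stochastically monotone in each of $p$ covariates, in unknown directions and with a bounded total effect, so its conditional distribution may jump. The covariate density is bounded above and below. The copula has three bounded derivatives in its own arguments on a neighbourhood of the region where it is estimated. When the copula does not depend on the covariates, we show that the minimax rate is $n^{-1/2}$ for $p\le3$ and, up to logarithmic factors, $n^{-(3p+4)/(p+2)^2}$ for $p\ge4$. The rate is attained by a genuine copula, computed from grids that depend only on $n$ and $p$. For $p\le3$ this estimator is asymptotically equivalent to the empirical checkerboard copula based on the true margins. We also find the minimax exponent at a fixed covariate value when the copula varies with any given Hölder smoothness. The rate available with known margins is again attainable if and only if $p\le3$. The lower bounds persist when the copula belongs to a known one-parameter family.

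*Keywords:* checkerboard copula, covariate adjustment, minimax rate, simplifying assumption, stochastic monotonicity

## 1 Introduction

A conditional copula describes the dependence that remains among several responses once the effect of covariates on each response has been removed. Often the most reliable knowledge about these marginal effects is qualitative. For instance, one may be confident that male and female life expectancy both rise with national income, while having no view on how smoothly they rise or whether there are thresholds. It is therefore of interest to know how well dependence can be estimated from knowledge of this kind.

Let $Y=(Y_1,\dots,Y_d)$ be the responses and $X\in[0,1]^p$ the covariates. When the conditional margins $F_{jx}(y)=P(Y_j\le y\mid X=x)$ are continuous in $y$, the conditional copula $C_x$ is determined by
$$P(Y\le y\mid X=x)=C_x\big(F_{1x}(y_1),\dots,F_{dx}(y_d)\big)$$
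(Patton, 2006). The *simplifying assumption* states that $C_x$ does not depend on $x$. Given an i.i.d. sample of size $n$, an oracle who knows the margins works with $U_{ij}=F_{jX_i}(Y_{ij})$. The statistician has to use estimated pseudo-observations instead.

Semiparametric methods take $C_x$ from a parametric family, with margins that are known (Acar et al., 2011) or estimated by kernels (Abegaz et al., 2012). Fully nonparametric kernel estimators are studied by Gijbels et al. (2011) and Veraverbeke et al. (2011). Lu and Ghosh (2023) aim to avoid choosing either a family or a bandwidth. They adjust the margins and then estimate the copula with checkerboard Bernstein sieves, and they apply the method to the life expectancy example. Their consistency proof treats the adjusted observations as an exact sample, so it leaves open what the adjustment costs.

For smooth margins the cost can vanish. Under the simplifying assumption, Gijbels et al. (2015) give conditions for equivalence with the oracle. Portier and Segers (2018) prove this equivalence in the interior of the unit square, for one covariate and margins with more than three derivatives. Neumeyer et al. (2019) treat smooth location-scale models. Portier and Segers (2018, Section 3.4) point out that monotonicity cannot replace smoothness in their argument, because the relevant class of sets is not Donsker. They also describe the obstacles to allowing several covariates.

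Stochastically monotone margins can themselves be estimated without a bandwidth (Mösching and Dümbgen, 2020; Henzi et al., 2021). A monotone nuisance function of one covariate is known to permit root-$n$ estimation in partly linear models (Huang, 2002). With several covariates, however, a bounded monotone regression function is estimable only at the $L_2$ rate $n^{-1/(2p)}$, up to logarithms (Han et al., 2019). For $p\ge3$ this is slower than the rate $n^{-1/4}$ required by the usual semiparametric arguments. The sharp results for rough nuisance functions that we know of concern Hölder classes (Robins et al., 2008; Shen et al., 2020; Kennedy et al., 2024). For example, a constant conditional variance with a Lipschitz mean has minimax exponent $\min\{1/2,\,4/(p+4)\}$ (Aronow and Lopatto, 2026).

In this paper we consider monotone margins with a bounded total effect, a covariate density bounded above and below, and a copula that is three times differentiable in its own arguments. We show that the problem is governed by a different exponent,
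$$\gamma=\min\Big\{\frac12,\ \frac{3p+4}{(p+2)^2}\Big\},\tag{1}$$
which equals $1/2$ exactly when $p\le3$.

The upper bound uses the fact that the neighbours of a grid cell bracket the margins inside it. The data can therefore certify which cells contain no large jump, and the other cells are discarded. On the retained cells we apply a second-order correction based on nearby observations, in the spirit of Robins et al. (2008) and Shen et al. (2020).

The lower bound hides a change of dependence in the ragged edges of small jumps whose positions are unknown. It combines perturbations on antichains (Han et al., 2019), polynomial moment matching (Lepski et al., 1999; see also Aronow and Lopatto, 2026), and differentiation with respect to a Poisson intensity (Last, 2014).

## 2 Models for Conditional Copula with Monotone Margins

Fix $d\ge2$, $B\ge2$, $\zeta\in[0,1/2)$, $\beta\in(0,\infty]$ and $x_0\in(0,1)^p$. Put $I=[\zeta,1-\zeta]^d$ and $I^+=[\zeta/2,1-\zeta/2]^d$, and let $\|\cdot\|$ be the supremum norm on $I$. We call a function *regular* if its partial derivatives of orders $0$ to $3$ are continuous and bounded by $B$ on $I^+$. Let $\mathcal P_\beta$ be the set of distributions satisfying the following conditions.

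**(A1)** $X$ has a density on $[0,1]^p$ with values in $[1/B,B]$.

**(A2)** Each $F_{jx}$ is continuous in $y$. For each $j$ there is a function $w_j:[0,1]^p\to[0,B]$ such that
$$0\le F_{jx}(y)-F_{jx'}(y)\le w_j(x')-w_j(x)\quad\text{for all $y$ and all } x\preceq_j x'.$$
Here $\preceq_j$ is the coordinatewise order after some unknown set of coordinates has been reversed.

**(A3)** If $\beta=\infty$, then $C_x=C$ for all $x$, and $C$ is regular. If $\beta<\infty$, there are regular functions $C^{(\alpha)}$, indexed by multi-indices with $|\alpha|<\beta$, such that $C^{(0)}=C_{x_0}$ and
$$\sup_{u\in I^+}\Big|C_x(u)-\sum_{|\alpha|<\beta}(x-x_0)^\alpha C^{(\alpha)}(u)\Big|\le B|x-x_0|^\beta\quad\text{for all }x .$$

The first inequality in (A2) is stochastic monotonicity. The second bounds the total effect of the covariates, as a bounded range does in isotonic regression. The functions $w_j$ need not be continuous. Define
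$$r_n=n^{-\beta\gamma/(\beta+p\gamma)}\quad(\beta<\infty),\qquad r_n=n^{-\gamma}\quad(\beta=\infty).$$

We now construct the estimator. If $\beta=\infty$, we use all $N=n$ observations and put $\phi(x)=1$. If $\beta<\infty$, we use the $N$ observations in the cube of side $b=n^{-\gamma/(\beta+p\gamma)}$ centred at $x_0$, and rescale this window to $[0,1]^p$. In that case $\phi(x)$ is the vector of monomials of degree less than $\beta$ in $x-(1/2,\dots,1/2)$, with first entry $1$.

Divide $[0,1]^p$ into $l^p$ equal *coarse cells* and into $m^p$ equal *fine cells*. Here $l=\lceil N^{1/(p+2)}\rceil$, and $m$ is the least multiple of $l$ that is at least $m_*$, where
$$(k,m_*)=\begin{cases}\big(2\lceil\log^2N\rceil,\ (N/k^2)^{1/p}\big),&p\le3,\\[2pt] \big(2,\ N^{2(p+1)/(p+2)^2}\big),&p\ge4.\end{cases}\tag{2}$$

The first $\lceil N/k\rceil$ observations form a pilot sample. Let $\hat F_{jQ}$ be the empirical distribution function of $Y_j$ among the pilot observations in the coarse cell $Q$, or zero if there are none. Call $Q$ *interior* if it does not touch the boundary of the cube. For such a cell let $Q^*$ be the union of the $3^p$ coarse cells that touch it, including itself, and put
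$$s_Q=\max_j\max_{Q'\subset Q^*}\sup_y|\hat F_{jQ'}(y)-\hat F_{jQ}(y)|.$$
We *retain* an interior cell if $s_Q\le k\bar s$, where $\bar s$ is the average of $s_Q$ over the interior cells.

Within each fine cell of a retained cell, split the non-pilot observations in order of index into groups of size $k$, and drop the remainder. For a grouped observation $i$ with $X_i\in Q$, define
$$\hat U_{ij}=\hat F_{jQ}(Y_{ij}),\qquad Z_i(u)=\big(\mathbb I(\hat U_{ij}\le u_j)-u_j\big)_{j=1}^d,\qquad \phi_i=\phi(X_i).$$
Let $\bar Z_i(u)$ be the average of $Z_{i'}(u)$ over the other $k-1$ members $i'$ of the same group.

Next, divide $I$ into congruent cubes, $\lceil N^{\gamma/3}\rceil$ along each axis. For a function $D$ on $I$, let $\Pi D$ be its tensor-product quadratic interpolant at the $3^d$ equally spaced nodes of each cube. Derivatives of $\Pi D$ are taken within the cubes, with each boundary point assigned to one cube. Let the vector-valued function $\hat\Theta$ solve, for $u\in I$,
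$$\sum_i\phi_i\Big[\mathbb I(\hat U_i\le u)-\phi_i^T\Theta-Z_i^T\nabla\Pi(\phi_i^T\Theta)-\tfrac12Z_i^T\nabla^2\Pi(\phi_i^T\Theta)\,\bar Z_i\Big]=0.\tag{3}$$
The sum is over the grouped observations, and all functions are evaluated at $u$. At the nodes, (3) is a finite linear system, whose solution then gives $\hat\Theta(u)$ explicitly at every other $u$.

Let $\tilde C$ be the first component of $\hat\Theta$. Our estimator $\hat C$ is a checkerboard copula on the $n^d$ grid that is nearest to $\tilde C$ in $\|\cdot\|$. If a step is undefined or (3) has no unique solution, we take the independence copula.

**Theorem 1.** *For every $p\ge1$ and $\beta\in(0,\infty]$ there is a constant $K$, not depending on $n$, such that for all large $n$*
$$\sup_{P\in\mathcal P_\beta}E\|\hat C-C_{x_0}\|\le Kr_n .$$

For $p\le3$ we have $r_n=n^{-\beta/(2\beta+p)}$, or $n^{-1/2}$ when $\beta=\infty$. These are the usual rates with known margins. Under the simplifying assumption the agreement extends to the limit distribution. Let $C_n^{\#}$ be the empirical checkerboard copula of the unobserved $U_1,\dots,U_n$.

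**Theorem 2.** *If $p\le3$ and $P\in\mathcal P_\infty$, then $\sqrt n\,\|\hat C-C_n^{\#}\|\to0$ in probability. Moreover, $\sqrt n(\hat C-C)$ converges weakly in $\ell^\infty(I)$ to*
$$\mathbb B(u)-\sum_{j=1}^d\partial_jC(u)\,\mathbb B(1,\dots,1,u_j,1,\dots,1),$$
*where $\mathbb B$ is a $C$-Brownian bridge.*

**Remark.** When $\beta=\infty$, the proofs use (A1) only through the fact that each fine cell has probability of order $m^{-p}$. The grid lines may instead be placed at the marginal empirical quantiles of a further $\lceil n/k\rceil$ observations. Each slab then contains at least a constant multiple of $\log^2 n$ of them. By Chernoff's bound, all slabs have probability of order $1/m$ outside an event of probability $O(1/n)$. Thus (A1) is needed only for the copula density of $X$, and the resulting estimator depends only on ranks. A single covariate may have any continuous distribution.

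The next theorem shows that the exponent in Theorem 1 cannot be improved.

**Theorem 3.** *For every $\beta\in(0,\infty]$ there is $c>0$ such that, for all large $n$,*
$$\inf_{\check C}\sup_{P\in\mathcal P_\beta}E\|\check C-C_{x_0}\|\ \ge\ \begin{cases}c\,r_n,&p\le3,\\ c\,r_n(\log n)^{-6},&p\ge4,\end{cases}$$
*where the infimum is over all estimators. The bound already holds for uniform $X$ and $Y_j=f_j(X)+e_j$, with nondecreasing $f_j:[0,1]^p\to[0,1]$, known error margins, and a known one-parameter copula family. If $\zeta>0$, the errors can be taken to be conditionally jointly normal with unit variances.*

In particular, for $p\ge4$ the unknown margins cost a power of $n$ for every $\beta$. For finite $\beta$ this is a worst-case statement at the given point, since (A2) allows the whole marginal effect to occur near $x_0$.

**Remark.** Discarding cells is possible because (A3) links the copula on the discarded cells to the copula on the retained ones. Without such a link, three covariates are already too many. Suppose that $p=3$, $d=2$, (A1) and (A2) hold, and $C_x$ is Gaussian with a correlation in $[-1/2,1/2]$ that depends arbitrarily on $x$. We show at the end of the Appendix that the minimax risk for the average $E\,C_X(1/2,1/2)$ is then at least $cn^{-7/15}(\log n)^{-6}$.

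We turn to the conditional dependence measures. For $d=2$, put
$$\hat\tau=4\int\hat C\,d\hat C-1,\qquad \hat\rho=12\int\hat C(u)\,du-3 .$$
Both are finite sums, because $\hat C$ is a checkerboard copula.

**Corollary.** *Let $d=2$. The lower bounds of Theorem 3 also hold for Kendall's tau and Spearman's rho of $C_{x_0}$. If $\zeta=0$, then $\hat\tau$ and $\hat\rho$ have risk $O(r_n)$ uniformly on $\mathcal P_\beta$. If in addition $p\le3$ and $\beta=\infty$, they differ from the corresponding measures of $C_n^{\#}$ by $o_P(n^{-1/2})$.*

## 3 Illustrations

Condition (A2) holds if $F_{jx}(y)=G_j(y;f_j(x))$, where $f_j$ is bounded and monotone in each coordinate, and $G_j$ is continuous in $y$ and is nonincreasing and uniformly Lipschitz in its second argument. This covers location and transformation models with a bounded error density, including proportional hazards and proportional odds models. Neither $G_j$ nor $f_j$ has to be known. For suitable $B$, the nondegenerate Gaussian, positively dependent Clayton, and Gumbel copulas are regular when $\zeta>0$. Frank and Bernstein copulas are regular even when $\zeta=0$.

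Table 1 lists the minimax exponents, that is, the values of $a$ in the rate $n^{-a}$.

**Table 1.** Minimax exponents with known and with monotone margins.

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\beta=\infty$, known | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $\beta=\infty$, monotone | 1/2 | 1/2 | 1/2 | 4/9 | 19/49 | 11/32 |
| $\beta=1$, known | 1/3 | 1/4 | 1/5 | 1/6 | 1/7 | 1/8 |
| $\beta=1$, monotone | 1/3 | 1/4 | 1/5 | 4/25 | 19/144 | 11/98 |

The exponent (1) can be read from the two grids. The pilot sample detects jumps larger than about $1/l=n^{-1/(p+2)}$. Smaller jumps go unnoticed and leave a bias of order $1/(lm)$ in (3). For $p\ge4$, about $n^2m^{-p}$ pairs of observations share a fine cell. Balancing $1/(lm)$ against $(n^2m^{-p})^{-1/2}$ gives (1).

## 4 Concluding Remarks

Under (A1)–(A3), monotonicity replaces smoothness of the margins without loss in rate precisely when there are at most three covariates. With more covariates the loss is given by (1), and knowing the copula family need not remove it. The Gaussian case of Theorem 3 also has a consequence outside copula theory: the error correlation in a bivariate isotonic regression with four or more uniformly distributed covariates cannot be estimated at the root-$n$ rate uniformly over bounded monotone means.

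Several questions remain. A logarithmic gap separates our bounds for $p\ge4$. For finite $\beta$ the window depends on $\beta$, and we have not treated adaptation. The estimator was designed to establish the rates, and its finite-sample behaviour has not been studied.

## Appendix

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $p,d,B,\beta,\zeta,x_0$ and on the order of a moment, but not on the sample size or on $P$.

### Proof of Theorem 1

Condition on $N$. The rescaled observations are i.i.d. They satisfy (A2), and (A1) with $B^2$ in place of $B$. By (A3),
$$\sup_x\sup_{u\in I^+}|C_x(u)-\phi(x)^T\Theta_0(u)|\le\Delta,\tag{4}$$
where $\Theta_0=(b^{|\alpha|}C^{(\alpha)})_{|\alpha|<\beta}$ has regular components and $\Delta\lesssim b^\beta$. When $\beta=\infty$, we have $\Theta_0=C$ and $\Delta=0$.

We show that the conditional risk is $O(N^{-\gamma}+\Delta)$ for large $N$. This suffices, since for finite $\beta$ we have $N\asymp nb^p$ outside an event of exponentially small probability, and $(nb^p)^{-\gamma}=b^\beta=r_n$.

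As $\gamma<3/(p+2)$ for every $p$, we can fix $\nu$ with
$$\gamma/3<\nu<\min\{\gamma/2,\ 1/(p+2)\}.$$

*Step 1: average oscillation.* For a box $R$, put
$$\operatorname{osc}(R)=\max_j\sup_{x,x'\in R}\sup_y|F_{jx}(y)-F_{jx'}(y)|.$$
By (A2), the $j$th term is at most the increment of $w_j$ between the $\preceq_j$-smallest and the $\preceq_j$-largest corner of $R$. These increments telescope along each diagonal of cells in the direction of $\preceq_j$. The fine grid has at most $pm^{p-1}$ such diagonals. The increment over $Q^*$ is the sum of three consecutive increments of the coarse grid. Hence
$$m^{-p}\sum_{R\text{ fine}}\operatorname{osc}(R)\lesssim\frac1m,\qquad l^{-p}\sum_{Q\text{ interior}}\operatorname{osc}(Q^*)\lesssim\frac1l.\tag{5}$$

*Step 2: the retained cells.* Let $F_{jQ}$ be the distribution function of $Y_j$ given $X\in Q$. For interior $Q$, put
$$e_Q=\max_j\max_{Q'\subset Q^*}\sup_y|\hat F_{jQ'}(y)-F_{jQ'}(y)|,\qquad \varepsilon_Q=k\bar s+e_Q .$$
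The expected number of pilot observations in a coarse cell is of order $l^2/k$. Chernoff's bound and the Dvoretzky–Kiefer–Wolfowitz inequality give $(Ee_Q^q)^{1/q}\lesssim\sqrt k/l$ for each $q\ge1$. Since $s_Q\le\operatorname{osc}(Q^*)+2e_Q$, it follows from (5) that
$$(E\varepsilon_Q^q)^{1/q}\lesssim\varepsilon:=k^{3/2}/l.\tag{6}$$
Taking $q$ large shows that $\max_Q\varepsilon_Q\le N^{-\nu}$ with probability $1-O(1/N)$.

Let $Q^-$ and $Q^+$ be the cells immediately before and after $Q$ on its $\preceq_j$-diagonal. Every $x\in Q$ lies above all points of $Q^-$ and below all points of $Q^+$, so $F_{jQ^+}\le F_{jx}\le F_{jQ^-}$. Both bounds are within $s_Q+e_Q$ of $\hat F_{jQ}$. Thus, for every retained cell and every $j$,
$$\sup_{x\in Q}\sup_y|\hat F_{jQ}(y)-F_{jx}(y)|\le\varepsilon_Q.\tag{7}$$

*Step 3: the groups.* For each fine cell $R$, let $N_R$ be its number of non-pilot observations and put $g_R=\lfloor N_R/k\rfloor$. These variables are independent of the pilot sample.

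If $p\le3$, then $EN_R\asymp k^2$. Hence $Eg_R\asymp\mu:=k$ and $Eg_R^2\lesssim\mu^2$.

If $p\ge4$, then $EN_R\asymp Nm^{-p}\to0$. From $\mathbb I(N_R=2)\le g_R\le g_R^2\le N_R(N_R-1)$ we get $Eg_R\asymp Eg_R^2\asymp\mu:=N^2m^{-2p}$.

In both cases (2) gives
$$S:=k\mu m^p\asymp N^{2\gamma}.$$

Put $\Gamma=S^{-1}\sum_i\phi_i\phi_i^T$. The number of grouped observations is $n_*=S\Gamma_{11}$. Up to an error $O(\Gamma_{11}/m)$, and with no error in the first entry, $\Gamma$ equals
$$\frac kS\sum_Rg_R\,\phi(c_R)\phi(c_R)^T.\tag{8}$$
Here $c_R$ is the centre of $R$, and the sum is over the fine cells in the union $A$ of the retained cells.

By Markov's inequality, $A$ has volume at least $(1-1/k)(1-2/l)^p\ge1/3$. The eigenvalues of $\int_A\phi\phi^T$ are bounded above and below, uniformly over sets of at least this volume. The lower bound follows by compactness, since a nonzero polynomial vanishes only on a null set. The conditional mean of (8) given the pilot sample therefore has eigenvalues of order one.

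Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so distinct $g_R$ have nonpositive covariance. Treating positive and negative weights separately, each entry of (8) has conditional variance at most a constant times $\max_REg_R^2/(\mu^2m^p)\lesssim N^{-\gamma}$. By Chebyshev's inequality and Step 2, there is $c>0$ such that
$$\Omega=\big\{\max_Q\varepsilon_Q\le N^{-\nu},\ \text{all eigenvalues of $\Gamma$ lie in }[c,1/c]\big\}$$
has probability $1-O(N^{-\gamma})$. This event belongs to the $\sigma$-field $\mathcal F$ generated by the pilot sample and all the covariates.

*Step 4: the estimating equation at the truth.* Put $D_i=\phi_i^T\Theta_0$ and
$$T(u)=\frac1S\sum_i\phi_i\Big[\mathbb I(\hat U_i\le u)-D_i-Z_i^T\nabla D_i-\tfrac12Z_i^T\nabla^2D_i\,\bar Z_i\Big].$$
Let $a_i(u)=E(Z_i(u)\mid\mathcal F)$ and $\bar a_i(u)=E(\bar Z_i(u)\mid\mathcal F)$.

Suppose that $X_i\in R\subset Q$. The set $\{y:\hat F_{jQ}(y)\le u_j\}$ is a lower half-line or the whole line, and it is the same for all members of the group. By continuity of the margins and (7),
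$$P(\hat U_i\le u\mid\mathcal F)=C_{X_i}(u+a_i),\qquad |a_i|_\infty\le\varepsilon_Q,\qquad|a_i-\bar a_i|_\infty\le\operatorname{osc}(R).$$
On $\Omega$ we have $u+a_i\in I^+$ for all $u\in I$ when $N$ is large. Also, $Z_i$ and $\bar Z_i$ are independent given $\mathcal F$. By (4) and Taylor's formula, the conditional mean of the $i$th bracket in $T$ is
$$\tfrac12a_i^T\nabla^2D_i\,(a_i-\bar a_i)+O(\Delta+\varepsilon_Q^3)=O\big(\varepsilon_Q\operatorname{osc}(R)+\varepsilon_Q^3+\Delta\big),$$
uniformly in $u$. Sum this bound over all fine cells in interior coarse cells, with weights $kg_R/S$. The independence of $g_R$ and $\varepsilon_Q$, together with (5) and (6), gives
$$E\big[\|E(T\mid\mathcal F)\|\,\mathbb I_\Omega\big]\lesssim\varepsilon/m+\varepsilon^3+\Delta.\tag{9}$$
Here $\varepsilon^3=o(N^{-\gamma})$ for every $p$. For $p\ge4$, (2) gives $\varepsilon/m\asymp N^{-\gamma}$. For $p\le3$,
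$$\varepsilon/m=N^{-1/(p+2)-1/p+o(1)}=o(N^{-1/2}).\tag{10}$$

The random part of $T$ is a combination, with bounded coefficients, of finitely many processes of the forms
$$\frac1S\sum_i\omega_i\mathbb I(\hat U_i\le u),\qquad\frac1S\sum_i\omega_iZ_{ij}(u),\qquad\frac1S\sum_i\omega_iZ_{ij}(u)\bar Z_{ij'}(u),\tag{11}$$
where $\omega_i$ is an entry of $\phi_i\phi_i^T$. Let $\xi$ be the largest supremum norm of these processes after centring given $\mathcal F$.

We use the following consequence of symmetrization and the entropy bound for Vapnik–Chervonenkis classes (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). If $V_1,\dots,V_M$ are independent vectors of fixed dimension, not necessarily identically distributed, and the constants $\omega_i$ are bounded, then
$$\sup_v\Big|\sum_{i=1}^M\omega_i\{\mathbb I(V_i\le v)-P(V_i\le v)\}\Big|$$
has $L_q$ norm $O(\sqrt M)$ for every $q$.

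This applies directly to the first two processes in (11). Since $k$ is even, the third is the average of $S^{-1}\sum_i\omega_iZ_{ij}Z_{\pi(i)j'}$ over all perfect matchings $\pi$ within the groups. For each $\pi$, the terms with $i<\pi(i)$ are conditionally independent, as are those with $i>\pi(i)$. Each term is a bounded combination of orthant indicators. By Minkowski's inequality, on $\Omega$,
$$E(\xi^q\mid\mathcal F)^{1/q}\lesssim\sqrt{n_*}/S\lesssim N^{-\gamma}.\tag{12}$$
Combining (9) and (12) gives $E[\|T\|\mathbb I_\Omega]\lesssim N^{-\gamma}+\Delta$.

*Step 5: solving the equation.* Since $2\nu<\gamma$, (12) shows that $\Omega'=\Omega\cap\{\xi\le N^{-2\nu}\}$ has probability $1-O(N^{-\gamma})$. On $\Omega'$, the second and third processes in (11) are $O(N^{-\nu})$ and $O(N^{-2\nu})$, respectively.

Put $t=N^{-\gamma/3}$. For $r=1,2$, scaling gives $\|\nabla^r\Pi D\|\lesssim t^{-r}\|D\|$ for every bounded $D$. Since $\Pi$ reproduces quadratics, we also have $\|\nabla^r(\Pi D-D)\|\lesssim t^{3-r}$ for regular $D$.

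After division by $S$, equation (3) reads
$$(\Gamma+\mathcal K)\Theta=S^{-1}\sum_i\phi_i\mathbb I(\hat U_i\le\cdot\,),$$
where the linear operator $\mathcal K$ collects the derivative terms. On $\Omega'$ its norm on bounded functions is $O(\chi)$, with $\chi=N^{-\nu}/t\to0$. The solution is therefore unique, and
$$(\Gamma+\mathcal K)(\hat\Theta-\Theta_0)=T+O(N^{-\nu}t^2+N^{-2\nu}t).$$
Consequently, on $\Omega'$,
$$\|\hat\Theta-\Theta_0-\Gamma^{-1}T\|\lesssim\chi\,(\|T\|+N^{-\gamma}).\tag{13}$$

The checkerboard approximation of $C_{x_0}$ is within $d/n$ of it, so $\|\hat C-C_{x_0}\|\le2\|\tilde C-C_{x_0}\|+d/n$. Outside $\Omega'$ the loss is at most one. The conditional risk is thus $O(N^{-\gamma}+\Delta)$. ∎

### Proof of Theorem 2

Here $N=n$, $\phi=1$, $\Delta=0$ and $\Gamma=n_*/S$. The $U_i$ are i.i.d. with distribution function $C$, and those outside the pilot sample are independent of $\mathcal F$. Put
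$$\ell_i(u)=\mathbb I(U_i\le u)-C(u)-\sum_j\partial_jC(u)\{\mathbb I(U_{ij}\le u_j)-u_j\}.$$
By (9), (10) and (13), uniformly on $I$,
$$\tilde C-C=\Gamma^{-1}\{T-E(T\mid\mathcal F)\}+o_P(n^{-1/2}).$$
The leading term equals the average of $\ell_i$ over the grouped observations, plus two kinds of centred remainder. We bound them on $\Omega$.

The first kind consists of averages of $\mathbb I(\hat U_i\le u)-\mathbb I(U_i\le u)$ and of its marginal versions. By (7), each summand has conditional variance at most $dn^{-\nu}$.

The second kind consists of averages, over the $n_*/k\asymp n/k$ groups, of
$$\frac1{k(k-1)}\sum_{i\ne i'}Z_{ij}Z_{i'j'}.$$
These terms are bounded and conditionally independent. Writing $Z_i=a_i+(Z_i-a_i)$ shows that their variances are $O(n^{-2\nu}/k+k^{-2})=O(k^{-2})$.

To take suprema, use the grid of points whose coordinates are fractions with denominator at most $n$. It has polynomially many points and contains every $\hat U_i$. Rounding $u$ down to this grid leaves the indicators involving $\hat U_i$ unchanged and moves each coordinate by at most $1/n$. The largest number of the $U_{ij}$ in an interval of length $1/n$ is $O_P(\log n)$. Rounding therefore changes each remainder by $O_P(\log n/n)$.

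Bernstein's inequality and a union bound now give the orders
$$\sqrt{\frac{\log n}{n^{1+\nu}}}+\frac{\log n}n\qquad\text{and}\qquad\sqrt{\frac{\log n}{nk}}+\frac{k\log n}n$$
for the two kinds of remainder. Both are $o(n^{-1/2})$.

Next, $n_*/n\to1$ in probability. Indeed, the pilot sample, the discarded interior cells and the boundary cells contain expected fractions $O(1/k)$, $O(1/k)$ and $O(1/l)$ of the data. Grouping drops at most $km^p\lesssim n/k$ further observations. Apply the maximal inequality of Step 4 to the pilot sample and, conditionally on $\mathcal F$, to the other unused observations. Their total contribution to $\sum_i\ell_i$ is $o_P(\sqrt n)$. Therefore
$$\tilde C-C=\frac1n\sum_{i=1}^n\ell_i+o_P(n^{-1/2})\quad\text{uniformly on }I.\tag{14}$$

The oracle has the same expansion, by the usual argument (see Segers, 2012). Let $G_n$ be the empirical distribution function of the $U_i$, with margins $G_{nj}$. Then
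$$C_n^{\#}(u)=G_n\big(G_{n1}^{-1}(u_1),\dots,G_{nd}^{-1}(u_d)\big)+O(1/n).$$
Asymptotic equicontinuity of $\sqrt n(G_n-C)$ gives $G_{nj}^{-1}(u_j)-u_j=u_j-G_{nj}(u_j)+o_P(n^{-1/2})$. A second use of equicontinuity and Taylor's formula on $I^+$ give (14) with $C_n^{\#}$ in place of $\tilde C$.

Since $C_n^{\#}$ is a checkerboard copula on the $n^d$ grid,
$$\|\hat C-C_n^{\#}\|\le2\|\tilde C-C_n^{\#}\|=o_P(n^{-1/2}).$$
The weak limit follows from (14) and Donsker's theorem. ∎

### Proof of Theorem 3

It is enough to treat $d=2$, because independent responses can be appended. Let $X$ be uniform.

*Step 1: the errors.* Fix an integer $q_0\ge1$ with $nr_n^{2q_0}\to0$. We use positive densities $\psi_\theta$ on $\mathbb R^2$, defined for small $|\theta|$. Their margins do not depend on $\theta$ and have densities bounded by one. They have the following two properties.

* **(P1)** $|\partial_1\partial_2\psi_\theta-\partial_\theta\psi_\theta|\lesssim|\theta|^{q_0}\psi_\theta$.
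* **(P2)** For complex $t$ with $|t_1|,|t_2|\le1/2$, the map $t\mapsto\psi_\theta(e-t)$ is holomorphic, and $\int|\psi_\theta(e-t)|^2/\psi_\theta(e)\,de\le\exp(K|t|^2)$ for a constant $K$.

By (P2) and Cauchy's formula, the ratios $\partial_j\psi_\theta/\psi_\theta$ and $\partial_1\partial_2\psi_\theta/\psi_\theta$ have bounded second moments. They and $\partial_\theta\psi_\theta/\psi_\theta$ have mean zero in both of the families below.

The first family is the standard bivariate normal density with correlation $\theta$. The left side of (P1) is zero (Plackett, 1954), and the integral in (P2) equals $\exp(\bar t^{\,T}\Sigma_\theta^{-1}t)$, where $\Sigma_\theta$ is the covariance matrix. Its copula is regular for small $\theta$ when $\zeta>0$.

The second family works for every $\zeta$. Let $G$ be the logistic distribution function and put
$$\psi_\theta(e)=\sum_{r=0}^{q_0}\frac{\theta^r}{r!}G^{(r+1)}(e_1)G^{(r+1)}(e_2).$$
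We have $G^{(r)}=P_r(G)$ for the polynomials $P_0(u)=u$ and $P_{r+1}(u)=u(1-u)P_r'(u)$. Thus $G^{(r+1)}/G'=P_r'(G)$ is bounded. For small $\theta$ it follows that $\psi_\theta/\psi_0\in[1/2,2]$, that the margins are logistic, and that (P1) holds. The copula is the polynomial $\sum_r\theta^rP_r(u_1)P_r(u_2)/r!$, which is regular.

For (P2), note that, with $G=G(y)$,
$$G(y-t)=\frac{G}{G+(1-G)e^t},\qquad\frac{G'(y-t)}{G'(y)}=\frac{e^t}{\{G+(1-G)e^t\}^2}.$$
The denominators are bounded away from zero for $|t|\le1/2$. Hence $\psi_\theta(e-t)/\psi_\theta(e)$ is holomorphic and equals $1+O(|t|)$ uniformly in $e$. Its mean is one by analytic continuation, so its squared $L_2$ norm is $1+O(|t|^2)$.

In both families, the value of the copula at $(1/2,1/2)$, Kendall's tau and Spearman's rho have nonzero derivatives at $\theta=0$. It therefore suffices to show that two values $\pm\kappa$ of the parameter at $x_0$ cannot be distinguished, for $\kappa$ of the stated order.

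*Step 2: localization.* If $\beta=\infty$, put $b=1$, $z=x$ and $g=1$. Otherwise let $z$ be the rescaled covariate of Section 2, so that the window is $z\in[0,1]^p$. In that case fix a smooth function $g$ with values in $[0,1]$ and $|\partial_rg|\le8$, which vanishes outside the window and equals one on $[1/4,3/4]^p$. In this proof $N=nb^p$, so that $N^{-\gamma}=r_n$.

For $\sigma\in[-1,1]$, let the error density given the covariate be $\psi_{\theta(z)}$, with
$$\theta(z)=-\sigma\kappa g(z).$$
Condition (A3) holds whenever $\kappa\le cr_n$ with $c$ small. For finite $\beta$ we take $C^{(\alpha)}=0$ for $\alpha\ne0$, since the copula is constant within distance $b/4$ of $x_0$ and changes by $O(\kappa)$ elsewhere.

For $p\le3$, take $f_1=f_2=0$ and $\kappa=cN^{-1/2}$. The Fisher information for $\sigma$ in the sample is $O(N\kappa^2)=O(c^2)$. The laws at $\sigma=\pm1$ are then within total variation $1/2$ for small $c$, and the two-point bound proves the claim. From now on $p\ge4$.

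*Step 3: a prior on monotone functions.* Take $l$ and $m$ as in (2), and put
$$m_0=m/l,\qquad L=\lceil\log n\rceil,\qquad h=\frac1{11pl},\qquad\delta=h/L.$$
Markov's inequality for polynomials gives $|P'(0)|\le2L^2\sup_{[0,1]}|P|$ when $\deg P\le L$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\varpi$ on $[0,1]$, of total variation $V\in[1,2L^2]$, such that
$$\int J^r\,\varpi(dJ)=\mathbb I(r=1),\qquad r=0,\dots,L.\tag{15}$$
Let $\varsigma=d\varpi/d|\varpi|\in\{-1,1\}$.

Index the fine cells in a coarse cell by $a\in\{0,\dots,m_0-1\}^p$. The sum $|a|$ of the coordinates takes $m_1=p(m_0-1)+1$ values. A random *step* in this coarse cell is generated as follows.

1. Draw heights $J_1,J_2$ independently from $|\varpi|/V$.
2. Draw a sign $s=\pm1$ with probability $\{1+\sigma s\,\varsigma(J_1)\varsigma(J_2)\}/2$.
3. Independently, draw a level $\lambda$ uniformly from the $m_1$ values of $|a|$, and independent fair bits $\eta_a$.
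4. On the fine cell $a$, put $H_1=H_2=0$ if $|a|<\lambda$, and $H_1=H_2=1$ if $|a|>\lambda$. If $|a|=\lambda$, put $H_1=\eta_a$, and put $H_2=\eta_a$ or $1-\eta_a$ according as $s=1$ or $s=-1$.

Both $H_j$ are nondecreasing on the coarse cell, because distinct comparable indices have different sums. The step adds $\delta J_1gH_1$ to $f_1$ and $\delta J_2H_2$ to $f_2$ on that cell.

Its law has the form $\pi_\sigma=\pi_0+\sigma\pi'$, where
$$\int\Phi\,d\pi'=\frac1{V^2}\iint\tfrac12(E_+\Phi-E_-\Phi)\,\varpi(dJ_1)\varpi(dJ_2).\tag{16}$$
Here $E_\pm$ averages over $\lambda$ and $\eta$ with $s=\pm1$. For two points $z,z'$ of the coarse cell, the construction gives
$$\tfrac12(E_+-E_-)\{H_1(z)H_2(z')\}=\frac{\mathbb I(z\sim z')}{4m_1},\tag{17}$$
where $z\sim z'$ means that they lie in the same fine cell.

Independently in each coarse cell of the window, draw a Poisson number of independent steps, with mean one. Add them to the common baseline
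$$f^0(z)=h\sum_{r=1}^p\{i_r(z)+8\bar z_r\}.$$
Here $i_r(z)$ counts the points $0,1/l,\dots,1$ not exceeding $z_r$, and $\bar z_r$ is $z_r$ truncated to $[0,1]$. Cells are taken half-open accordingly.

With probability at least $1-l^p/L!=1-o(1)$, no cell receives more than $L$ steps. On this event the added function has values in $[0,h]$, and each $f_j$ is nondecreasing. Within a cell, the linear part of $f^0$ compensates for any decrease of $g$. Between comparable points with different index vectors $(i_r)$, the baseline rises by at least $h$. Also $0\le f_j\le h\{p(l+1)+8p+1\}\le1$. Thus (A2) holds with $w_j=f_j$.

Finally, set
$$\kappa=\frac{\delta^2}{4m_1V^2}.\tag{18}$$
Since $1/(lm)\asymp r_n$, we have $r_nL^{-6}\lesssim\kappa\lesssim r_nL^{-2}$.

*Step 4: the information about $\sigma$.* Condition on the covariates, and consider a coarse cell containing $N_Q$ observations. Let $M_{\sigma,\mathcal S}$ be the density of their responses given the collection $\mathcal S$ of steps. Their marginal density is
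$$M_\sigma=\sum_{r\ge0}\frac{e^{-1}}{r!}\int M_{\sigma,\mathcal S}\,\pi_\sigma^{\otimes r}(d\mathcal S).$$
The densities and their $\sigma$-derivatives are bounded uniformly in $\mathcal S$, so the series may be differentiated term by term. By symmetry in the steps, this gives
$$\partial_\sigma M_\sigma=E_{\mathcal S}[M_{\sigma,\mathcal S}W_{\mathcal S}],\qquad W_{\mathcal S}=\int\Phi\,d\pi'+\partial_\sigma\log M_{\sigma,\mathcal S},$$
where $\Phi$ is the likelihood ratio for adding one further step to $\mathcal S$. The Cauchy–Schwarz inequality yields
$$\int\frac{(\partial_\sigma M_\sigma)^2}{M_\sigma}\le E_{\mathcal S}\int W_{\mathcal S}^2\,M_{\sigma,\mathcal S}.\tag{19}$$

Fix $\mathcal S$. Under $M_{\sigma,\mathcal S}$ the residuals $e_i=Y_i-f(z_i)$ are independent, with densities $\psi_i=\psi_{\theta(z_i)}$. Writing $g_i=g(z_i)$, we have
$$\Phi=\prod_i\frac{\psi_i(e_i-t_i)}{\psi_i(e_i)},\qquad t_i=\delta\big(J_1g_iH_1(z_i),\ J_2H_2(z_i)\big).$$

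Expand $\Phi=\sum_{r,r'\ge0}\Phi_{rr'}J_1^rJ_2^{r'}$. By (P2), for large $n$ its squared $L_2$ norm is at most $\exp(32KN_Q\delta^2)$ on the complex polydisc $|J_1|,|J_2|\le4$. Cauchy's formula and Minkowski's inequality bound the $L_2$ norm of $\Phi_{rr'}$ by $4^{-r-r'}\exp(16KN_Q\delta^2)$.

The signed measure $\pi'$ has total variation at most one. Hence the terms with $\max(r,r')>L$ contribute to (16) a remainder $\mathcal E$ with
$$\int\mathcal E^2M_{\sigma,\mathcal S}\lesssim16^{-L}\exp(32KN_Q\delta^2).$$

By (15), every other term vanishes except the one with $r=r'=1$. Put $A_{ij}=(\partial_j\psi_i/\psi_i)(e_i)$. Then
$$\Phi_{11}=\delta^2\sum_ig_iH_1(z_i)H_2(z_i)\frac{\partial_1\partial_2\psi_i}{\psi_i}(e_i)+\delta^2\sum_{i\ne i'}g_iH_1(z_i)H_2(z_{i'})A_{i1}A_{i'2}.$$
Also $\partial_\sigma\log M_{\sigma,\mathcal S}=-\kappa\sum_ig_i(\partial_\theta\psi_i/\psi_i)(e_i)$. Equations (16)–(18) now give
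$$W_{\mathcal S}=\kappa\sum_ig_i\frac{\partial_1\partial_2\psi_i-\partial_\theta\psi_i}{\psi_i}(e_i)+\kappa\sum_{i\ne i',\ z_i\sim z_{i'}}g_iA_{i1}A_{i'2}+\mathcal E.$$

The first sum has independent centred terms, and it is small by (P1). This is where the change in the law of the steps cancels the change in the copula. In the second sum, the contributions of distinct unordered pairs are orthogonal. Therefore (19) is at most a constant times
$$N_Q\kappa^{2q_0+2}+\kappa^2\,\#\{(i,i'):i\ne i',\ z_i\sim z_{i'}\}+16^{-L}\exp(32KN_Q\delta^2).\tag{20}$$

*Step 5: conclusion.* Given the covariates, the coarse cells are independent, so their Fisher informations add. The law of the covariates and the responses outside the window do not depend on $\sigma$.

The expected number of ordered pairs sharing a fine cell is at most $N^2m^{-p}\asymp r_n^{-2}$. Each $N_Q$ is binomial with $\delta^2EN_Q=O(1)$ and $\delta\to0$, so $E\exp(32KN_Q\delta^2)=O(1)$. Summing (20), the Fisher information of the whole mixture satisfies
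$$\mathcal I(\sigma)\lesssim n\kappa^{2q_0+2}+\kappa^2r_n^{-2}+l^p16^{-L}\longrightarrow0$$
uniformly in $\sigma$. The total variation distance between the mixtures at $\sigma=\pm1$ is at most $\frac12\int_{-1}^1\sqrt{\mathcal I(\sigma)}\,d\sigma=o(1)$.

Under these two mixtures the copula parameter at $x_0$ is $\mp\kappa$. Every estimator therefore errs by at least $c\kappa$ with probability at least $1/2-o(1)$ under one of them. Each prior gives mass $1-o(1)$ to $\mathcal P_\beta$, so the same holds under some $P\in\mathcal P_\beta$. Since $\kappa\gtrsim r_n(\log n)^{-6}$, the theorem follows. ∎

### Proof of the Corollary

The lower bounds follow from the preceding proof, because both measures have nonzero derivative at $\theta=0$. For bivariate copulas $C$ and $D$, the identity $\int C\,dD=\int D\,dC$ gives $|\tau(C)-\tau(D)|\le8\sup|C-D|$. Also $|\rho(C)-\rho(D)|\le12\sup|C-D|$. Theorems 1 and 2 with $\zeta=0$ give the other assertions. ∎

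### Proof of the Remark following Theorem 3

Use the Gaussian family with $p=3$, $b=1$, $g=1$, and
$$l=\lceil n^{1/3}\rceil,\qquad m_0=\lceil l^{2/5}\rceil,\qquad\delta=1/L.$$
Choose a set of order $l^2$ coarse cells consisting of all those whose indices have a given sum. Put $f_j=0$ on cells with a smaller sum and $f_j=1$ on cells with a larger sum, with $\theta=0$ on both. On the chosen cells, let $f_j$ be the sum of the random steps and let $\theta=-\sigma\kappa$, with $\kappa$ as in (18).

With probability $1-o(1)$, the $f_j$ are nondecreasing with values in $[0,1]$. Step 4 applies without change. The expected number of pairs sharing a fine cell within the chosen cells is $O(l^2m_0^{-3})$. Hence (20) gives
$$\mathcal I(\sigma)\lesssim L^{-4}l^2m_0^{-5}+o(1)\to0.$$
The chosen cells have total volume of order $1/l$. The two values of $E\,C_X(1/2,1/2)$ thus differ by order $\kappa/l\gtrsim n^{-7/15}(\log n)^{-6}$, and the argument of Step 5 completes the proof. ∎
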